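# A Square Root Law for Improper Deep Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the weights with which a neural network predicts well occupy a fraction $e^{-K}$ of the prior. Random guessing finds such weights in time $e^K$, and the improper deep kernel of Heinemann, Livni, Eban, Elidan and Globerson was known to match this cost. We show that the same kernel needs only $\exp(\tilde O(\sqrt K))$ samples and time, provided the good networks tolerate a fixed amount of Gaussian noise in their first layer. The result is agnostic and distribution free. It holds for every width, depth and activation function, and for every shape of the set of good weights. Consequently, one SVM competes with every PAC-Bayes posterior over such networks, in time exponential in about the square root of its KL divergence. We also improve the original $L^N$ bound for stable networks with $N$ weights to $\exp(O(L\sqrt N))$. Lower bounds show that the square root is optimal, and that the noise cannot be dropped for general networks.

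## 1 Introduction

A long line of work explains the generalization of neural networks through the volume of good solutions. If accurate networks have prior probability $e^{-K}$, then about $K$ examples suffice for learning. This is the content of PAC-Bayes bounds [21, 11], and it underlies the study of simplicity bias and of randomly sampled interpolators [26, 6, 4, 20]. These results are statistical. The algorithm they suggest is to draw networks until a good one appears, which takes $e^K$ trials.

Heinemann et al. [14] proposed a convex alternative. Building on Cho and Saul [7], they integrate over all weights of a finite threshold network and obtain a kernel in closed form. If a network with $N$ weights stays accurate on a ball of radius $1/L$, their SVM competes with it using $O(L^N)$ samples. But $L^N$ is the inverse volume of that ball, so this guarantee is no faster than guessing. They close by asking which assumptions would improve it.

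This raises a basic question: can a large volume of good solutions be exploited in time much smaller than its inverse? Known improper learners for deep networks rely on other structure, such as norm bounds in every layer [27, 8] or weights that are typical for the prior [9], and their exponents grow with depth. A volume assumption seems to offer little structure, since the good set and the upper layers are both arbitrary.

We show that it offers enough. Put a standard Gaussian prior on the first layer, and evaluate each network with Gaussian noise of fixed size $\sigma$ added to that layer. Then the SVM of [14] learns, to any fixed accuracy, with
$$\exp\Big(\tilde O\big(\sqrt{\log(1/\mathrm{volume})}\big)\Big)$$
samples, and in time polynomial in this number and the input dimension (Theorem 4.2). The kernel need not match the architecture of the target. To our knowledge, this is the first learning guarantee of the form $(1/\mathrm{volume})^{o(1)}$ for general networks.

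The proof rests on an approximation theorem. Inside any set of first layers of measure $e^{-K}$, some average of the noisy networks is uniformly close to a polynomial of degree $\tilde O(\sqrt K)$ with small coefficients. We complement it with sharper bounds under the stability and margin assumptions of [14], and with lower bounds that match up to logarithmic factors in the exponent.

## 2 Improper Learning of Noisy Networks

Examples $(x,y)$ come from an arbitrary distribution on $S^{d-1}\times\{\pm1\}$. A *network* is any measurable function of the form
$$f(x;W,V)=h_V(Wx),\qquad W\in\mathbb R^{k\times d},\quad h_V:\mathbb R^k\to[-1,1].$$
Here $V$ collects all biases and upper layers. Under the prior $P$, the entries of $W$ are independent standard Gaussians, and $V$ is independent of $W$ with an arbitrary law. For threshold units this gives the same distribution over functions as the rotation invariant prior of [14].

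Adding independent $N(0,\sigma^2)$ noise to the entries of $W$ and averaging gives
$$f_\sigma(x;W,V)=\mathbb E_g\,h_V(Wx+\sigma g),\qquad g\sim N(0,I_k).\tag{1}$$
We write $\mathcal L(F)=\mathbb E\max\{0,1-yF(x)\}$ for the hinge loss, and $\mathcal L_\sigma(W,V)$ for the loss of (1).

Clipping to $[-1,1]$ never increases the hinge loss, so bounded outputs are no restriction. On $[-1,1]$ the loss is affine, so the loss of an average of networks is the average of their losses. For $\pm1$ outputs it is twice the classification error. Conversely, clipping and randomly rounding any $F$ gives error at most $\mathcal L(F)/2$.

The learner fixes any fully connected threshold architecture $f_0$, for example one with a single hidden layer. It uses the kernel of [14] with a constant coordinate appended to the input:
$$\kappa(x,x')=\int f_0(\tilde x,w)f_0(\tilde x',w)\,dw,\qquad \tilde x=(x,1)/\sqrt2.\tag{2}$$
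As in [14], hidden units apply $\Theta(s)=\mathbb 1[s\ge0]$, the output is linear, and the weight vectors of the units are independent and uniform on unit balls. Thus $\kappa(x,x)\le1$. The norm $\|F\|_\kappa$ is the least $L^2$ norm of a weight function $\alpha$ with $F(x)=\int f_0(\tilde x,w)\alpha(w)\,dw$. Constants in sample bounds may depend on the choice of $f_0$, but never on the target.

For $p(x)=\sum_j\langle A_j,x^{\otimes j}\rangle$ with symmetric tensors $A_j$, let $\|p\|_*=\sum_j\|A_j\|$, where tensors carry the Euclidean norm. Symmetrization does not increase this norm, so $\|pp'\|_*\le\|p\|_*\|p'\|_*$. The next lemma is a standard device (e.g., see [23]).

**Lemma 2.1.** *Every such polynomial or power series satisfies $\|p\|_\kappa\le C_\kappa\sum_j2^j\|A_j\|$.*

*Proof.* Fix the upper weights of $f_0$, and expand it in the Fourier basis of its first layer bits. The pairs of bits produced by $x,x'$ are independent across units, with correlation $\tau=\frac2\pi\arcsin\frac{1+x\cdot x'}2$. Hence $\kappa=\sum_i\beta_i\tau^i$, where $\beta_i\ge0$ is the expected Fourier weight at level $i$.

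We have $\beta_1>0$. This is clear for one hidden layer. Otherwise, with positive probability every second layer unit computes the negation of the first bit, and every later hidden unit has negative weights. The output is then almost surely a nonconstant function of the first bit alone.

The Taylor coefficients of $\arcsin$ are nonnegative, and the one of odd order $n$ is at least $n^{-2}$. Taking the odd $n\in\{j,j+1\}$ shows that $\kappa=\sum_ja_j(x\cdot x')^j$ with $a_j\ge\frac2\pi\beta_12^{-j-1}(j+1)^{-2}\ge C_\kappa^{-2}4^{-j}$. The feature map $(\sqrt{a_j}\,x^{\otimes j})_j$ gives $\|p\|_\kappa^2\le\sum_j\|A_j\|^2/a_j$. □

## 3 A Low Degree Average of Deep Networks

In this section the upper layers $h=h_V$ are fixed, and $P$ is the Gaussian law of $W$.

**Theorem 3.1.** *Let $K\ge1$, let $\sigma,\epsilon\in(0,1]$, and put $\Lambda=\log\frac{8K}{\sigma\epsilon}$. For every measurable $h:\mathbb R^k\to[-1,1]$ and every set $G$ with $P(G)\ge e^{-K}$, there are a set $G'\subseteq G$ of positive measure and a polynomial $p$ such that*
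$$\sup_{\|x\|=1}\Big|\,p(x)-\mathbb E\big[f_\sigma(x;W)\mid W\in G'\big]\Big|\le\epsilon .$$
*Both $\deg p$ and $\log\|p\|_*$ are at most $C\sqrt K\,\sigma^{-4}\Lambda^6$, for an absolute constant $C$.*

The idea is that conditioning on $G$ supplies $K$ nats of information about $W$, so at most about $r$ input directions can receive $K/r$ nats each. We sort the directions into blocks of dimension $r=2,4,\dots,\sqrt K$. Each block can be handled with degree about $\sqrt{r\cdot K/r}=\sqrt K$. Every remaining direction receives at most about $\sqrt K$ nats, and there a Taylor expansion of that degree suffices.

We first fix notation. Let $\rho=(1+\sigma^2)^{-1/2}$ and $\eta=(1-\rho)/2\ge\sigma^2/7$, and let $\bar h(\zeta)=h(\zeta/\rho)$. For $\|z\|<1$ define
$$\Psi_z(W)=\mathbb E_g\,\bar h\big(Wz+\sqrt{1-\|z\|^2}\,g\big).$$
Then $f_\sigma(x;W)=\Psi_{\rho x}(W)$ for unit $x$, and $\|\rho x\|=1-2\eta$. Let $\mathcal B=\{z:\|z\|\le1-\eta\}$. Finally, let $r_t=2^t$ and $m=\lfloor\log_2\sqrt K\rfloor+1$, so that $\sqrt K<r_m\le2\sqrt K$.

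*Proof.* **Step 1: three estimates.** Lemma 3.2 below provides a set $G'$ and subspaces $\{0\}=U_0\subseteq U_1\subseteq\dots\subseteq U_m=U$ of $\mathbb R^d$ with $\dim U_t\le r_t$. Put
$$F(z)=\mathbb E[\Psi_z(W)\mid W\in G'],\qquad E_t=U_t\cap U_{t-1}^\perp .$$
The function $\Psi_z(W)$ is smooth in $z$, with derivatives bounded locally by polynomials in $\|W\|$. So $F$ is smooth, and we may differentiate under the expectation.

Write $z=a+u$ with $a\in U$ and $u\in U^\perp$. Let $F_J(a+u)=\sum_{j\le J}\langle\tau_j(a),u^{\otimes j}\rangle$ be the Taylor polynomial of $F$ in $u$ at $u=0$. Lemma 3.4 below shows that for all $z=a+u\in\mathcal B$, all $j,J$, and all unit $v\in E_t$,
$$\frac{|\partial_v^jF(z)|}{j!}\le4e^{r_t}\Big(\frac{12\sqrt{mK}}{\eta\,r_t}\Big)^j,\tag{3}$$
$$|F(z)-F_J(z)|\le4e^{9\sqrt K-\eta J},\tag{4}$$
$$\|\tau_j(a)\|\le4e\,(12K/\eta)^{j/2}.\tag{5}$$
The function $F_J$ is already a polynomial in $u$. We make it a polynomial in $a$ by a convolution over $U$.

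Let $R=3^n$ be the least power of $3$ above $C_1\sqrt K\Lambda^3/\eta^2$, where $C_1$ is a large absolute constant. Set
$$D=2nR,\qquad\Gamma=\lceil\Lambda+4\log D\rceil,\qquad j_t=\Gamma r_t,$$
$$J=\big\lceil(5j_m+9\sqrt K+3\Lambda)/\eta\big\rceil,\qquad H=11(J+1)(12K/\eta)^{J/2}.$$
With implied constants independent of $C_1$,
$$m=O(\Lambda),\qquad\Gamma=O(\Lambda\log C_1),\qquad j_m+J+\log H=O\big(\sqrt K\Lambda^2\eta^{-1}\log C_1\big).\tag{6}$$

**Step 2: a polynomial convolution kernel.** We use a fast decreasing polynomial in the sense of [16]. With $T_l$ the Chebyshev polynomials, let
$$w(s)=\prod_{i=1}^n\Big(\frac{T_{3^i}(s)}{3^is}\Big)^{2\cdot3^{n-i}} .$$
This polynomial is even and nonnegative. Its degree is at most $D$, and its coefficients have absolute sum at most $3^D$.

For odd $l$ and $|s|\le1$ we have $|T_l(s)|\le\min\{1,l|s|\}$. Hence $w\le1=w(0)$ on $[-1,1]$. Markov's inequality for polynomials gives $|w'|\le D^2$ there, so $w(s)\ge1/2$ for $|s|\le1/(2D^2)$. If $3/R\le|s|\le1$, some index $i$ has $3\le3^i|s|<9$, and its factor is at most $3^{-2R|s|/9}$. Therefore $w(s)\le e^{1-R|s|/5}$ on all of $[-1,1]$.

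From now on, omit indices with $E_t=\{0\}$. Let $\xi_t\in E_t$ have density $w(\|\xi\|/2)/Z_t$ on $\|\xi\|\le2$. If $\omega_t$ is the volume of the unit ball of $E_t$, then $Z_t\ge\frac12\omega_tD^{-2r_t}$. It follows that $\mathbb E e^{R\|\xi_t\|/10}\le2e(2D^2)^{r_t}\le e^{j_t}$. Using $s^j\le(j/e)^je^s$, we get
$$\mathbb E\|\xi_t\|^{j_t}\le(10j_t/R)^{j_t},\qquad\Pr\Big[\|\xi_t\|>\frac\eta{2m}\Big]\le e^{j_m-R\eta/(20m)}.\tag{7}$$

Next we cancel the low moments. For $j=j_t$, take the nodes $\lambda_i=1+i/j$, $0\le i<j$. Let $\gamma_i$ be the values at $0$ of their Lagrange basis polynomials. Then
$$\sum_i\gamma_i\lambda_i^l=\mathbb 1[l=0]\quad(0\le l<j),\qquad\sum_i|\gamma_i|\le\sum_i\frac{(2j)^{j-1}}{i!\,(j-1-i)!}\le11^j.\tag{8}$$
Define the signed measure $\nu_t=\sum_i\gamma_i\,\mathrm{Law}(\lambda_i\xi_t)$ on $E_t$, and let $\nu=\nu_1*\dots*\nu_m$. Put
$$F^\circ(a+u)=F_J(a+u)\,\mathbb 1[\|a\|\le1-\eta],\qquad\tilde p(z)=\int F^\circ(z+b)\,\nu(db).$$

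**Step 3: degree and norm.** For $\|b\|\le2$, the density of $\nu_t$ is the polynomial
$$\pi_t(b)=Z_t^{-1}\sum_i\gamma_i\lambda_i^{-\dim E_t}\,w\big(\|b\|/(2\lambda_i)\big).$$
Denote projections onto $E_t$ by a subscript $t$. For $z=a+u$ in the unit ball,
$$\tilde p(z)=\int_{a'\in U\cap\mathcal B}F_J(a'+u)\prod_t\pi_t(a'_t-z_t)\,da' .$$
This is a polynomial in $z$ of degree at most $J+mD$.

By (5), the first factor has $\|\cdot\|_*$ norm at most $H$. The quadratic $z\mapsto\|a'_t-z_t\|^2$ has norm at most $3+\sqrt{r_t}$. The domain of integration has volume at most $\prod_t\omega_t$. Hence
$$\|\tilde p\|_*\le H\prod_t\Big(2D^{2r_t}\,11^{j_t}\,3^D\,(3+\sqrt{r_t})^{D/2}\Big).$$
Since $D=O(R\Lambda)$, both $\deg\tilde p$ and $\log\|\tilde p\|_*$ are $O(R\Lambda^3)=O(\sqrt K\sigma^{-4}\Lambda^6)$. The same bounds hold for $p(x)=\tilde p(\rho x)$.

**Step 4: accuracy.** Fix $z$ with $\|z\|=1-2\eta$. Define $\nu'_t$ and $\nu'$ as before, with $\xi_t$ conditioned on $\|\xi_t\|\le\eta/(2m)$. This conditioning only lowers the moment in (7), and $z+b\in\mathcal B$ on the support of $\nu'$. Note that $\sum_{s<t}j_s\le j_t$, so $\prod_t11^{j_t}\le e^{5j_m}$. We make three comparisons.

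First, $|F^\circ(z+b)|\le H$ for all $b\in U$. By (7) and (8),
$$\Big|\tilde p(z)-\int F^\circ(z+b)\,\nu'(db)\Big|\le2mH\,e^{6j_m-R\eta/(20m)}.$$
By (6), this is at most $\epsilon/3$ when $C_1$ is large.

Second, (4) and the choice of $J$ give
$$\Big|\int(F^\circ-F)(z+b)\,\nu'(db)\Big|\le4e^{5j_m+9\sqrt K-\eta J}\le\epsilon/3 .$$

Third, write $\nu'-\delta_0=\sum_t\nu'_1*\dots*\nu'_{t-1}*(\nu'_t-\delta_0)$. In term $t$, let $z'$ be $z$ plus the shifts from the first $t-1$ measures. Expand $\lambda\mapsto F(z'+\lambda\xi_t)$ at $0$ to order $j_t-1$. The segment $0\le\lambda\le2$ stays in $\mathcal B$. By (8), the Taylor polynomial contributes exactly $F(z')$, which cancels against $\delta_0$. We bound the remainder by (3) and (7). The absolute value of term $t$ is thus at most
$$11^{2j_t}\Big(\frac{20j_t}R\Big)^{j_t}4e^{r_t}\Big(\frac{12\sqrt{mK}}{\eta r_t}\Big)^{j_t}\le4\Big(\frac{10^5\,\Gamma\sqrt{mK}}{\eta R}\Big)^{j_t}\le4e^{-j_t},$$
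again for large $C_1$. The block dimension $r_t$ has cancelled, which is why one value of $R$ serves all blocks. The terms sum to at most $8e^{-2\Lambda}\le\epsilon/3$.

Together the three comparisons give $|\tilde p(z)-F(z)|\le\epsilon$. □

It remains to construct $G'$ and prove (3)–(5). Let $W_U$ be the restriction of $W$ to a subspace $U$. We write $\|Y\|_{U,q}\le c$ if $\mathbb E_P[|Y|^q\mid W_U]\le c^q$ almost surely.

Passing from $P$ to $P(\cdot\mid G)$ can inflate a probability by $e^K$. The next lemma reduces this cost to $e^{O(K/r_t)}$ for variables that involve only two directions outside $U_t$, simultaneously for all $t$.

**Lemma 3.2.** *Let $c_0=1$, $c_m=2/3$, and $c_t=1/(6m)$ for $0<t<m$. There are a set $G'\subseteq G$ of positive measure and nested subspaces $U_0=\{0\},U_1,\dots,U_m$ with $\dim U_t\le r_t$ such that the following holds. Let $Y$ be a function of $W_{U_t}$, $Wv$ and $Wv'$, for any two fixed vectors $v,v'$. If $c_tq\ge4/3$ and $\|Y\|_{U_t,q}\le1$, then*
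$$\mathbb E\big[\,|Y|\bigm|G'\big]\le4\exp\Big(\frac{12K}{r_tc_tq}\Big).$$
*For $t=0$ this holds for every function $Y$ of $W$ with $\|Y\|_{U_0,q}\le1$.*

*Proof.* A *configuration* consists of nested subspaces $U_1,\dots,U_m$ and events $G_t$ determined by $W_{U_t}$, such that $G'=G\cap G_1\cap\dots\cap G_m$ has positive measure. Its score is
$$\log P(G')-\sum_{t=1}^mc_t\log P(G_t)-\sum_{t=1}^m\frac{2K}{r_t}\dim U_t .$$
Since $P(G_t)\ge P(G')$ and $\sum_{t\ge1}c_t\le5/6$, the score is at most
$$\tfrac16\log P(G')-\sum_t\frac{2K}{r_t}\dim U_t\le0 .$$
The trivial configuration scores at least $-K$. Choose a configuration within $1$ of the supremum. It scores at least $-2K$, so $P(G')\ge e^{-12K}$ and $\dim U_t\le r_t$.

Let $t\ge1$, and let $\Omega$ be an event determined by $W_{U_t},Wv,Wv'$ with $P(\Omega\mid G')>0$. Add $v,v'$ to each of $U_t,\dots,U_m$, and replace $G_t$ by $G_t\cap\Omega$. This gives another configuration. Its dimension penalty is larger by at most $8K/r_t$, and its score is larger by at most $1$. Hence
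$$\log P(\Omega\mid G')-c_t\log P(\Omega\mid G_t)\le1+8K/r_t\le12K/r_t .$$
The outer inequality also holds for $t=0$ and every $\Omega$, with $G_0$ the whole space, because $P(G')\ge e^{-12K}$.

Now take $\Omega=\{|Y|>\lambda\}$. Since $G_t$ is determined by $W_{U_t}$, we have $P(\Omega\mid G_t)\le\lambda^{-q}$. Thus $P(|Y|>\lambda\mid G')\le\min\{1,e^{12K/r_t}\lambda^{-c_tq}\}$. Integrate over $\lambda$ and use $c_tq\ge4/3$. □

The required moment bounds follow from three facts about Hermite expansions [17]. Let $\phi=\sum_j\phi_j$ be the expansion of $\phi:\mathbb R^k\to[-1,1]$, so that $\sum_j\|\phi_j\|_2^2\le1$.

- Mehler's formula states that $\mathbb E_g\phi(s\zeta+\sqrt{1-s^2}g)=\sum_js^j\phi_j(\zeta)$ for $|s|<1$.
- If $\zeta,\zeta'$ are standard Gaussian vectors with correlation $s$, then $\mathbb E\phi_j(\zeta)\phi_j(\zeta')=s^j\|\phi_j\|_2^2$.
- By hypercontractivity, a polynomial $Y$ of degree $j$ in Gaussian variables has $\|Y\|_q\le q^{j/2}\|Y\|_2$ for $q\ge2$.

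**Lemma 3.3.** *Let $U$ be any subspace, let $q\ge2$, and let $z=a+u\in\mathcal B$ with $a\in U$ and $u\perp U$. Let $A_j(a)$ be the $j$th Taylor tensor of $u\mapsto\Psi_{a+u}$ at $0$. Then for every unit $v\perp U$ and every symmetric tensor $A$ of order $j$ over $U^\perp$:*

1. $\|\partial_v^j\Psi_z/j!\|_{U,q}\le(\sqrt q/\eta)^j$;
2. $\|\Psi_z-\sum_{j\le J}\langle A_j(a),u^{\otimes j}\rangle\|_{U,2}\le(1-\eta)^J$;
3. $\|\langle A_j(a),A\rangle\|_{U,q}\le(q/\eta)^{j/2}\|A\|$.

*Proof.* For part 1, the $d\times2$ matrix $\Xi=[\,z/\sqrt{1-\eta},\ \sqrt\eta\,v\,]$ has Frobenius norm at most $1$. With a fresh standard Gaussian $k\times2$ matrix $W'$, set
$$[X,X']=W\Xi+W'(I-\Xi^\top\Xi)^{1/2}.$$
Then $X$ and $X'$ are standard Gaussian vectors. Since $v\perp U$, the vector $X'$ is independent of $(X,W_U)$. For $|s|<1$, the vector
$$\sqrt{1-\eta}\,X+\sqrt\eta\,\big(sX'+\sqrt{1-s^2}\,g\big)$$
is standard Gaussian. Its conditional law given $W$ is $N(Wz_s,(1-\|z_s\|^2)I)$, where $z_s=z+\eta sv$. Mehler's formula for $\phi^X(\zeta)=\bar h(\sqrt{1-\eta}X+\sqrt\eta\,\zeta)$ therefore gives
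$$\Psi_{z+\eta sv}=\sum_js^j\,\mathbb E[\phi_j^X(X')\mid W].$$
The $j$th coefficient is $\eta^j\partial^j_v\Psi_z/j!$. Part 1 follows from Jensen's inequality and hypercontractivity in $X'$, conditionally on $(X,W_U)$.

For the other parts, condition on $W_U$. Put $b=\sqrt{1-\|a\|^2}\ge\sqrt\eta$ and $\phi(\zeta)=\bar h(Wa+b\zeta)$. By Mehler's formula,
$$\Psi_{a+u}=\sum_j(\|u\|/b)^j\,\phi_j(Wu/\|u\|),$$
and the $j$th term is $\langle A_j(a),u^{\otimes j}\rangle$. The terms are orthogonal, and $\|u\|/b\le\|z\|\le1-\eta$. This proves part 2.

The $j$th terms for $u$ and $u'$ have inner product $b^{-2j}\|\phi_j\|_2^2(u\cdot u')^j$. The tensors $u^{\otimes j}$ span the symmetric tensors. So $\langle A_j(a),A\rangle$ is a Gaussian polynomial of degree $j$ with $L^2$ norm at most $b^{-j}\|A\|$, and hypercontractivity proves part 3. □

**Lemma 3.4.** *With the set and subspaces of Lemma 3.2, estimates (3), (4) and (5) hold.*

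*Proof.* For (3), note that $\partial_v^j\Psi_z$ is a function of $Wz$ and $Wv$, and that $v\perp U_{t-1}$. Apply Lemma 3.3(1) and Lemma 3.2 at level $t-1$, with $q=144mK/r_t^2\ge36m$. The exponent $12K/(r_{t-1}c_{t-1}q)$ is at most $r_t$.

For (4), the remainder in Lemma 3.3(2) is a function of $W_U$ and $Wu$. Apply Lemma 3.2 at level $m$ with $q=2$. The exponent is $9K/r_m\le9\sqrt K$.

For (5), apply Lemma 3.3(3) and Lemma 3.2 at level $0$ with $q=12K$. Then maximize over unit tensors $A$. □

## 4 Generalization Bounds

We now translate approximation into learning. We use the same standard guarantee as [14], which is Corollary 4 of [24].

**Theorem 4.1.** *Given $B\ge1$ and $M$ independent examples, run the SVM with kernel $\kappa$ and regularization parameter of order $\sqrt{\log(2/\delta)/(B^2M)}$. With probability at least $1-\delta$, its output $\hat F$ satisfies*
$$\mathcal L(\hat F)\le\inf_{\|F\|_\kappa\le B}\mathcal L(F)+O\big(B\sqrt{\log(2/\delta)/M}\big).$$

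We say that *$M$ samples suffice for loss $\epsilon_1$* if the SVM, suitably regularized and given $O(M\log(2/\delta))$ examples, has loss at most $\epsilon_1$ with probability $1-\delta$. Its running time is polynomial in $d$ and the number of examples. Throughout, $\epsilon\in(0,1]$.

### 4.1 Volume Based Bound

The following is our main result.

**Theorem 4.2.** *Let $K\ge1$ and $\sigma\in(0,1]$. Suppose that for some network architecture*
$$P\{(W,V):\mathcal L_\sigma(W,V)\le\epsilon_0\}\ge e^{-K}.$$
*Then*
$$\exp\Big(O\Big(\frac{\sqrt K}{\sigma^4}\log^6\frac{8K}{\sigma\epsilon}\Big)\Big)$$
*samples suffice for loss $\epsilon_0+\epsilon$.*

*Proof.* By Fubini's theorem, there is a $V$ for which $G=\{W:\mathcal L_\sigma(W,V)\le\epsilon_0\}$ has measure at least $e^{-K}$. Any average of $f_\sigma$ over a subset of $G$ has loss at most $\epsilon_0$. Theorem 3.1 with accuracy $\epsilon/2$ gives a polynomial $p$ with $\mathcal L(p)\le\epsilon_0+\epsilon/2$. By Lemma 2.1, $\|p\|_\kappa\le C_\kappa2^{\deg p}\|p\|_*$. Now apply Theorem 4.1. □

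The proof uses only the volume of good first layers for one value of $V$. The upper layers may therefore be tuned freely, at no cost in $K$.

**Corollary 4.3.** *Let $Q$ be any distribution over $(W,V)$ with $\mathrm{KL}(Q\|P)\le K_0$. Then the sample size of Theorem 4.2, with $K=3(K_0+1)/\epsilon$, suffices for loss $\mathbb E_Q\mathcal L_\sigma+2\epsilon$.*

*Proof.* Let $G=\{\mathcal L_\sigma\le\mathbb E_Q\mathcal L_\sigma+\epsilon\}$. Since $0\le\mathcal L_\sigma\le2$, Markov's inequality gives $Q(G)\ge\epsilon/3$. The data processing inequality gives $Q(G)\log(1/P(G))\le K_0+\log2$. Hence $P(G)\ge e^{-K}$. □

Theorem 3.1 also gives a quantitative simplicity bias. Fix $\sigma$, and consider a labeling of a finite subset of the sphere that no polynomial of degree $n$ approximates within $2/3$. Apply the theorem with $\epsilon=1/3$, after fixing $V$ as above. For large $n$ and every architecture, the prior probability that $f_\sigma$ fits this labeling within $1/3$ is at most $\exp(-\Omega(n^2/\log^{12}n))$.

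### 4.2 Dimension Based Bound

When the good solutions surround a single network, a shorter argument gives a sharper bound. Part (b) below uses the stability assumption of [14, Equation 13].

**Theorem 4.4.** *(a) If $\mathcal L_\sigma(W,V)\le\epsilon_0$ for one network and some $\sigma>0$, then*
$$\epsilon^{-2}\exp\big(O(\|W\|_F\sqrt{\log(2/\epsilon)}/\sigma)\big)$$
*samples suffice for loss $\epsilon_0+\epsilon$.*

*(b) Let $(W,V)\in\mathbb R^N$ have norm at most $1$. Suppose that the average loss of $f$ over the ball of radius $1/L$ around it is at most $\epsilon_0$. If $d\ge2$ and $kd\ge C\log(2/\epsilon)$, then*
$$\epsilon^{-2}\exp\big(O(L\sqrt{N\log(2/\epsilon)})\big)$$
*samples suffice for loss $\epsilon_0+\epsilon$.*

For fixed accuracy, part (b) improves on $L^N$ whenever $2\le L\ll\sqrt N$. Both parts follow from one lemma.

**Lemma 4.5.** *Let $\zeta\in\mathbb R^k$ have density $\psi^2$ with $\psi\ge0$. Let $\omega$ have density $|\hat\psi|^2$, where $\hat\psi$ is the unitary Fourier transform. If $\Pr[\|W^\top\omega\|>R]\le\theta^2$, then $x\mapsto\mathbb Eh(Wx+\zeta)$ is uniformly within $2\theta$ of a function of norm $\|\cdot\|_\kappa\le C_\kappa e^{4R}$.*

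*Proof.* Let $\psi_R$ be the real function whose transform is $\hat\psi\cdot\mathbb 1[\|W^\top\omega\|\le R]$. Put $F_R(x)=\int h(\zeta)\psi_R(\zeta-Wx)^2d\zeta$. The error is at most $\|\psi-\psi_R\|_2\|\psi+\psi_R\|_2\le2\theta$.

Expanding $e^{-i\omega\cdot Wx}$ gives $\psi_R(\cdot-Wx)=\sum_jS_jx^{\otimes j}/j!$. Here $S_j$ is a linear map into $L^2$ with
$$\|S_j\|_{HS}^2=\int|\hat\psi_R(\omega)|^2\,\|W^\top\omega\|^{2j}d\omega\le R^{2j}.$$
Multiplication by $h$ is a contraction of $L^2$. So $F_R$ is a sum over $i,j$ of forms of degree $i+j$, with coefficient tensors $S_i^*hS_j/(i!j!)$ of norm at most $R^{i+j}/(i!j!)$. Lemma 2.1 completes the proof. □

*Proof of Theorem 4.4.* Let $q=\lceil\log(16/\epsilon)\rceil$. Recall that $\mathbb E\|W^\top g\|^{2q}\le(2q\|W\|_F^2)^q$. Suppose that $\omega$ is rotation invariant and $\mathbb E\|\omega\|^{2q}\le b^{2q}\,\mathbb E\|g\|^{2q}$. The same comparison then holds for $W^\top\omega$ and $W^\top g$. By Markov's inequality, Lemma 4.5 applies with $\theta=\epsilon/16$ and $R=eb\sqrt{2q}\,\|W\|_F$. In view of Theorem 4.1, it remains to bound $b$.

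In part (a), $\zeta=\sigma g$ and $\omega\sim N(0,I/(4\sigma^2))$. So $b=1/(2\sigma)$.

In part (b), let $n=kd$. Given the perturbation of $V$, the perturbation $\Delta$ of $W$ is uniform in an $n$-dimensional ball of some radius $\varrho\ge\|\Delta\|_F$. A uniform point of the unit ball of $\mathbb R^N$ consists of $N$ coordinates of a normalized Gaussian vector in $\mathbb R^{N+2}$. By chi-square tail bounds, $\varrho^2\ge n/(4(N+2)L^2)$ except with probability $2e^{-cn}$. We can therefore fix the perturbation of $V$ so that this inequality holds and the conditional loss is at most $\epsilon_0+\epsilon/4$.

For every unit $x$, the vector $\zeta=\Delta x$ has density $\psi^2$ with $\psi\propto(\varrho^2-\|\zeta\|^2)_+^s$, where $s=(n-k)/4\ge n/8\ge q$. Its transform is the Bessel function $\hat\psi\propto J_{s+k/2}(\varrho\|\omega\|)/\|\omega\|^{s+k/2}$. The Weber–Schafheitlin integral [22, Equation 10.22.57] gives, for $0\le i\le s$ and up to a factor independent of $i$,
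$$\mathbb E(\varrho\|\omega\|)^{2i}\ \propto\ \frac{\Gamma(s+\frac12-i)\,\Gamma(\frac k2+i)}{\Gamma(s+1-i)\,\Gamma(\frac n2+1-i)},$$
where $\Gamma$ now denotes the gamma function. For $i<q$, moment $i+1$ is thus at most $(k+2i)n/2$ times moment $i$. The corresponding ratio for $\|g\|^2$ is $k+2i$. Hence we may take $b^2=n/(2\varrho^2)\le2(N+2)L^2$. □

### 4.3 Margin Based Bound

Consider an arbitrary Boolean function of $k$ halfspaces with unit normals $w_1,\dots,w_k$, such as a threshold network of any depth. For $\gamma\in(0,1]$, let $\mathrm{err}_\gamma$ be the probability that it errs or that $|w_i\cdot x|<\gamma$ for some $i$.

**Corollary 4.6.** *With $\exp\big(O(\sqrt k\log(2k/\epsilon)/\gamma)\big)$ samples, the randomly rounded SVM attains classification error $\mathrm{err}_\gamma+\epsilon$.*

*Proof.* Take $\sigma=\gamma/\sqrt{2\log(2k/\epsilon)}$. On a point with margin $\gamma$, the noise changes some halfspace with probability at most $\epsilon/2$. Hence $\mathcal L_\sigma\le2\,\mathrm{err}_\gamma+\epsilon$. Apply Theorem 4.4(a) with $\|W\|_F=\sqrt k$. □

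The exponent in [14] is $\tilde O(k/\gamma^2)$, for one hidden layer. For $k=1$ we recover the exponent $\tilde O(1/\gamma)$ of [23]. The bounds of Klivans and Servedio [18] for intersections depend more mildly on $\gamma$, but require noiseless labels.

## 5 Lower Bounds

We next show that the square root cannot be improved, even for the threshold networks of [14].

**Theorem 5.1.** *For every large power of two $n$, there is a fully connected threshold architecture with $N=\Theta(n^2)$ weights and the following property. Let $x=(s,1)/\sqrt{n+1}$ with $s$ uniform in $\{\pm1\}^n$, and let $y=\chi_S(s)$ be any parity. Then:*

1. *The hypothesis of Theorem 4.2 holds with $\sigma=1$, $\epsilon_0=1/n$ and $K=O(n^2\log n)$, for the standard Gaussian prior on all weights.*
2. *The hypothesis of Theorem 4.4(b) holds with $\epsilon_0=1/n$ and $L=O(\sqrt{\log n})$.*

*Any statistical query algorithm that learns these distributions to error $1/4$ needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$. For any kernel bounded by $1$, some parity requires squared norm at least $2^n/4$ to reach hinge loss $1/2$.*

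*Proof.* Give each hidden layer a constant unit, which supplies biases. First layer unit $i$ has weight vector $e_i$ if $i\in S$, and $-e_{n+1}$ otherwise. Combine these bits by a binary tree of gates
$$a\oplus b=\Theta\big(2\Theta(2a+2b-1)-2\Theta(2a+2b-3)-1\big).$$
The last hidden layer holds $64$ copies of the result and $64$ copies of its negation. Output weights $\pm1/32$ then produce $2\chi_S(s)$, which we clip. The widths in the tree decrease geometrically, so $N=\Theta(n^2)$. There are $O(n)$ units and $O(n)$ nonzero weights, each of size $O(1)$.

Every hidden unit with input vector $z$ has a pre-activation of magnitude at least $\|z\|/\sqrt{n+1}$. Multiply the hidden weights by $A$, and add independent Gaussian noise of variance at most $\tau^2$ to every weight. Suppose that $A\ge C\tau\sqrt{n\log n}$, and that the nonzero output weights have magnitude at least $\max\{1/32,C\tau\sqrt{\log n}\}$. Fix $x$. By a union bound, with probability $1-n^{-3}$ the noise moves each pre-activation, and the output, by less than half its magnitude. The loss is then zero.

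For part 1, take $\tau=\sqrt2$ and scale all weights by $A=\Theta(\sqrt{n\log n})$. Let $Q$ be the unit variance Gaussian centered at this network. Then $\mathrm{KL}(Q\|P)=O(n^2\log n)$ and $Q(\mathcal L_1\le1/n)\ge1/2$. Data processing gives the volume bound, as in Corollary 4.3.

For part 2, leave the output weights unchanged and take $A=c/\sqrt n$, so that the total norm is at most $1/2$. Except with probability $e^{-\Omega(N)}$, a uniform point in the ball of radius $1/L$ is a standard Gaussian vector multiplied by at most $\tau=2/(L\sqrt N)$. Shrinking the noise preserves the good event above, so $L=\Theta(\sqrt{\log n})$ suffices.

The statistical query bound for parities is proved in [2]. Finally, let $\Phi$ be a feature map with $\|\Phi\|\le1$. Bessel's inequality gives $\sum_S\|\mathbb E\chi_S\Phi\|^2\le1$, so some $S$ has $\|\mathbb E\chi_S\Phi\|\le2^{-n/2}$. Hinge loss at most $1/2$ forces $\langle\alpha,\mathbb E\chi_S\Phi\rangle\ge1/2$, and hence $\|\alpha\|^2\ge2^n/4$. □

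The lower bounds are $\exp(\Omega(\sqrt{K/\log K}))$ and $\exp(\Omega(\sqrt N))$. They match Theorems 4.2 and 4.4(b) on these instances, up to logarithmic factors in the exponent. The guarantee of Theorem 4.2 also allows noisy labels. Achieving it in time $\exp(K^{1/2-c})$ by any algorithm would therefore learn noisy parities in time $\exp(n^{1-\Omega(1)})$, far below the $2^{O(n/\log n)}$ of [3].

Some noise is necessary when the upper layers are arbitrary. Take $k=1$, $x=s/\sqrt n$ and $h(z)=\mathrm{sign}\cos\big(\frac\pi2(\sqrt n\,z-|S|)\big)$. Every weight vector within $1/(2n)$ of the indicator of $S$ in each coordinate computes $\chi_S$ exactly. These vectors have Gaussian measure $e^{-O(n\log n)}$. Thus at $\sigma=0$, statistical query algorithms need $\exp(\Omega(K/\log K))$ queries or inverse tolerance.

## 6 Discussion

We have shown that, for networks with a noisy first layer, good solutions of volume $e^{-K}$ can be matched in time $\exp(\tilde O(\sqrt K))$, and that this exponent is essentially the right one. The algorithm is the SVM of [14], with one constant input coordinate added. Its gain over guessing is in time. It pays for this with samples, of which guessing needs only about $K$.

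The closest noise model is the smoothed agnostic learning of Chandrasekaran et al. [5], developed further by Koehler and Wu [19]. These works compete with one concept that depends on a $k$-dimensional subspace. Their bounds involve $k$, and those of [5] also involve the Gaussian surface area of the concept. They cover unbounded inputs, which we do not. Theorem 4.2 depends on neither parameter, and it applies when every good first layer has full rank and arbitrarily large norm. A square root also appears in the $2^{\sqrt d(\log d)^{O(k)}}$ algorithm of Alman, Patel and Servedio [1] for functions of $k$ halfspaces. That result needs no margin, but requires noiseless labels and very small $k$.

Several ingredients have precedents. Lemma 3.2 is a multiscale Gaussian version of the density restoring arguments of communication complexity [13], and is related to globalness for functions on matrix spaces [12]. Vaintrob and Hänni [25] separate a few informative directions from a nearly Gaussian remainder in order to compress mean field posteriors. The band limited squared amplitude in Lemma 4.5 comes from FT-mollification [10]. The same mechanism underlies quantum estimation of $k$ expectation values with about $\sqrt k$ queries [15].

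Two questions remain. The factors $\sigma^{-4}$ and $\Lambda^6$ in Theorem 3.1 are unlikely to be tight, and Theorem 4.4(a) suggests that the right dependence on the noise is $\sigma^{-1}$. Also, our example at $\sigma=0$ uses a rapidly oscillating activation. We do not know whether some algorithm learns threshold networks in time $(1/\mathrm{volume})^{o(1)}$ with no noise at all.
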